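# A Sharp Damping Threshold for Almost Global Attitude Formation Control with Moving Lines-of-Sight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much damping a proportional-derivative attitude controller based on line-of-sight observations needs when the spacecraft move relative to each other. Let $a$ and $b$ be the extreme stiffnesses generated by the measurements. For the computed-torque form of the controller of Wu and Lee, with any known inertia and any smooth command, the desired attitude formation is almost globally asymptotically stable for every nondegenerate motion if and only if the damping of each spacecraft exceeds its own $\sqrt b-\sqrt a$. Below this value, a uniformly rotating formation prevents convergence from almost every initial state and has an exponentially stable tumble with an error of $180^\circ$. This dichotomy also holds for one link of the original controller when the inertia is spherical and the desired attitude is at rest. For the original controller with bounded inertia and bounded commanded rate, the exact worst-case gain for local exponential stability is found. In particular, the claim that all positive gains stabilize it is false.

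## I. Introduction

Two spacecraft that observe each other and a common object can control their relative attitude without estimating it. Controllers written directly in terms of such line-of-sight (LOS) measurements were developed in [1], [2] for fixed relative positions. Almost global stability is known for related controllers with constant reference directions [3], [4]. Wu and Lee [5] allowed the positions to move, and stated that their controller remains exponentially stable for all positive gains. Another LOS-based law for simultaneous attitude and position tracking is given in [6].

Moving reference directions have also been studied for attitude observers. The first-order observer is analyzed in [7], and gyro bias is handled by a projection in [8]. Without the projection, [9] proves exponential stability when the gain is large relative to the rate of the directions, with an estimated region of attraction that covers at most $90^\circ$ of attitude error.

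Moving directions make the stiffness of the closed loop time-varying, and the linear theory of this effect is classical. If the eigenvalues of a symmetric matrix $H(t)$ lie in $[a,b]$, the circle criterion [10] shows that $\ddot\theta+c\dot\theta+H(t)\theta=0$ is stable for $c>\sqrt b-\sqrt a$. The same constant governs contraction of Langevin dynamics [11], and a rotating anisotropic stiffness is known to destabilize shafts [12].

However, these results do not decide what happens for large errors on $\mathsf{SO}(3)$. The energy is no longer monotone, and the undesired equilibria of the fixed case are no longer equilibria. The usual proof by the invariance principle and stable manifolds is therefore unavailable.

The main contribution of this paper is that, for the computed-torque form of the controller, *the linear threshold is exactly the almost global threshold* (Propositions 3 and 5). Above it, no bound on the rate of the LOS is needed. Below it, a rigid rotation of the formation makes the region of attraction a null set. The proof combines a Lyapunov function that does not depend on the LOS with a Lorentzian metric that controls the solutions approaching the half-turns. To our knowledge, no necessary and sufficient condition for almost global stability under moving LOS was previously available. We also replace the stability claim of [5] by a local condition that cannot be improved (Proposition 4).

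The lower bounds concern these two control laws. They do not apply to controllers that first reconstruct the attitude and so remove the dependence on the LOS.

## II. Problem Formulation

### A. Dynamic Model

Consider $n$ rigid spacecraft in a serial chain. As in [5], the translational closed loop does not depend on the attitudes, so positions are treated as given functions of time. Omitting the spacecraft index,

$$J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega, \tag{1}$$

where $R\in\mathsf{SO}(3)$, $J=J^T>0$, and $\hat xy=x\times y$.

The desired attitude satisfies $\dot R^d=R^d\hat\Omega^d$. For the leader it is a smooth command. For follower $i$ it is $R_i^d=R_{i-1}Q^d_{i,i-1}$, where $Q^d_{i,i-1}$ is a smooth relative attitude command. A spacecraft together with its desired attitude is called a *link*.

### B. Line-of-Sight Measurements

Each link uses two inertial unit vectors $s_1(t),s_2(t)$. For the leader, they point to two known objects. For a follower, $s_1$ points to its predecessor, and $s_2$ is normal to the triangle formed by the pair and their common object. Both spacecraft obtain these vectors in their own frames from the LOS. For weights $k_1,k_2>0$, the error vectors of [5] are

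$$e_R=\sum_{l=1}^2k_l\,(R^Ts_l)\times(R^{dT}s_l),\qquad e_\Omega=\Omega-\Omega^d .$$

**Assumption 1.** The vectors $s_1,s_2$ are continuous in $t$, and $|s_1\cdot s_2|\le\chi$ for a fixed $\chi\in[0,1)$. For a follower, the triangle never degenerates and $\chi=0$.

Such motions are called *admissible*. The stiffness matrix $H(t)=\sum_lk_l(I-s_ls_l^T)$ has the eigenvalues $k_1+k_2$ and $\frac12\big(k_1+k_2\pm\sqrt{(k_1-k_2)^2+4k_1k_2(s_1\cdot s_2)^2}\big)$. Hence $aI\le H\le bI$, where

$$b=k_1+k_2,\qquad a=\tfrac12\Big(b-\sqrt{(k_1-k_2)^2+4k_1k_2\chi^2}\Big)>0 .$$

For a follower, $a=\min\{k_1,k_2\}$. Put

$$m=\frac{a+b}2,\qquad d=\frac{b-a}2,\qquad c_*=\sqrt b-\sqrt a .$$

All the lower bounds use one family of motions. Take $|s_1(0)\cdot s_2(0)|=\chi$, and choose inertial axes $e_1,e_2,e_3$ in which $H(0)=\mathrm{diag}[a,b,b-a]$. The *uniform rotation at rate $\nu$* is $s_l(t)=\exp(\nu t\hat e_3)s_l(0)$. It is realized by turning the spacecraft and objects rigidly about $e_3$. This needs bounded forces, causes no collision, and satisfies the bounded LOS rate assumption of [5]. If $e_3^\perp$ is identified with $\mathbb C$, then $H(t)$ acts on this plane by

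$$z\mapsto mz-d\,e^{2\mathrm i\nu t}\bar z. \tag{2}$$

### C. Attitude Formation Control Problem

The control moment of [5] is

$$u=-e_R-k_\Omega e_\Omega+\hat\Omega^dJ\Omega+J\dot\Omega^d. \tag{3}$$

Its standard computed-torque form uses the same information:

$$u=-J(e_R+c\,e_\Omega)+\hat\Omega J\Omega+J(\dot\Omega^d-\hat\Omega^d\Omega). \tag{4}$$

If $J=jI$ and $\Omega^d=0$, then (3) coincides with (4) for the weights $k_l/j$ and $c=k_\Omega/j$.

We seek the gains $c,k_\Omega>0$ that stabilize the zero error for every admissible motion. *Exponential stability* is local and uniform in the initial time. *Almost global asymptotic stability* means asymptotic stability together with convergence from almost every state at each initial time.

## III. Attitude Error Variables

Let $E=RR^{dT}$ and $\omega=Re_\Omega$. Under (4), we have $\dot e_\Omega=-e_R-ce_\Omega-\Omega\times e_\Omega$. Therefore, for every inertia and every command,

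$$\dot E=\hat\omega E,\qquad \dot\omega=-c\,\omega-\sum_lk_l\,s_l\times Es_l . \tag{5}$$

The sum has norm at most $b$, so solutions exist for all time and are bounded in forward time.

### A. Global Error Variables

For the analysis only, lift $E=I+2q_0\hat v+2\hat v^2$ to a unit quaternion $q=(q_0,v)$. The error angle is $2\arcsin\|v\|$, and the half-turns are given by $q_0=0$. Define

$$x=q_0v,\qquad w=q_0\dot v-\dot q_0v,\qquad L=v\times\dot v,$$

$$V=\|w\|^2+c\,x\cdot w+\|v\|^2,\qquad G=q_0^2-\|w\|^2 .$$

When $c>c_*$, the parameters can be normalized. Replacing the upper bound $b$ by $\max\{b,c^2\}$ gives $\sqrt b-\sqrt a<c<\sqrt b+\sqrt a$. For the corresponding $m$ and $d$,

$$4mc^2-c^4-4d^2=\big(c^2-(\sqrt b-\sqrt a)^2\big)\big((\sqrt b+\sqrt a)^2-c^2\big)>0 .$$

After rescaling time so that $m=1$, we have

$$H=I+\Delta(t),\qquad\|\Delta\|\le d,\qquad \frac{d^2}{c^2}+\frac{c^2}4<1. \tag{6}$$

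In particular, $d<c<2$ and $d<1$.

**Proposition 1.** *The solutions of (5) have the following properties.*

*(i) With $\lambda=v^THv-\|\dot q\|^2$,*

$$\ddot q_0+c\dot q_0=\lambda q_0,\qquad \ddot v+c\dot v+Hv=\lambda v. \tag{7}$$

*(ii) $\dot q_0=-v\cdot w$, $\ \dot w=-cw-Hx$, and $\dot L=-cL-v\times Hv$.*

*If (6) holds, then also:*

*(iii) $\dot V\le-\epsilon(\|w\|^2+\|x\|^2)-2c\dot q_0^2$ for some $\epsilon=\epsilon(c,d)>0$.*

*(iv) $\dot G+cG\ge(c-d^2/c)\,q_0^2$.*

*(v) $\|L(t)\|\le d/c+(\|L(T)\|-d/c)\,e^{-c(t-T)}$ for $t\ge T$.*

*Proof.* See Appendix B. ∎

Equation (7) is a damped, time-varying version of the Neumann system on a sphere [13]. For $c=0$ and $H=I$, the function $G$ is one of its classical Uhlenbeck integrals.

### B. Error Variables Near the Half-Turns

Where $q_0\ne0$, define $\xi=w/q_0$ and $\rho=v\cdot\xi$.

**Proposition 2.** *(i) The pair $(v,\xi)$ is a coordinate system on $\{q_0>0\}$. Wherever $q_0\neq0$,*

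$$\dot q_0=-\rho q_0,\qquad\dot v=\xi-\rho v,\qquad\dot\xi=(\rho-c)\xi-Hv, \tag{8}$$

$$\dot\rho=\|\xi\|^2-c\rho-v^THv,\qquad L=v\times\xi,\qquad\rho^2+\|L\|^2=\|v\|^2\|\xi\|^2. \tag{9}$$

*(ii) Assume (6). Let $(\eta,\zeta)$ solve the variational equation for $(v,\xi)$ along a solution with $q_0>0$ and $\|\xi\|>1$, and put*

$$N=\|\eta\|^2+\frac{(v\cdot\eta)^2}{q_0^2}+\|\zeta\|^2-\frac{(\xi\cdot\zeta)^2}{\|\xi\|^2-1}. \tag{10}$$

*Then $\dot N\le(2\rho-c)N$ whenever $\rho\ge c/2$.*

*Proof.* See Appendix C. ∎

The form $N$ is Lorentzian, and (ii) says that the flow preserves and expands its negative cone where $\rho>c/2$. The use of indefinite quadratic forms to produce invariant cones goes back to [14], [15].

## IV. Damping Thresholds

### A. Almost Global Threshold for One Link

**Proposition 3.** *Consider one link under (4), with any inertia and any command.*

*(i) If $c>c_*$, then for every admissible motion the zero error is exponentially stable. At each initial time, the states that do not converge to it form a closed set of measure zero.*

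*For the uniform rotation at rate $\nu=(ab)^{1/4}$, the following hold.*

*(ii) If $c=c_*$, every angle in $[0,\pi]$ is the constant error angle of some solution.*

*(iii) If $0<c<c_*$, the zero error is unstable, and the states that converge to it have measure zero. Moreover, (5) has an exponentially stable periodic solution whose error angle is always $\pi$.*

*The same statements hold for (3) with $J=jI$ and $\Omega^d=0$, with the threshold $k_\Omega=\sqrt j\,c_*$ and the rate $\nu=(ab)^{1/4}/\sqrt j$.*

*Proof.* The last sentence follows from the remark after (4). Steps 1–4 prove (i) under the normalization (6). Step 5 proves (ii) and (iii).

*Step 1: every solution approaches the zero error or the half-turns.* Near the zero error, $(v,w)$ are coordinates. Since $c<2$, the function $V$ lies between positive multiples of $\|v\|^2+\|w\|^2$. Also $\|x\|^2\ge\|v\|^2/2$ when $\|v\|^2\le1/2$. Proposition 1(iii) thus gives exponential stability. By continuous dependence, the set of converging states is open.

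Along any solution, $\|w\|^2+\|x\|^2$ is integrable and has a bounded derivative, so $w,x\to0$. As $\|x\|^2=q_0^2(1-q_0^2)$, either $v\to0$ or $q_0\to0$. In the first case the state converges to the zero error. In the second case, call the solution *trapped*. Then $V$ decreases to $1$, so $V\ge1$ at all times.

The solutions with $q_0\equiv0$ start in the null set $\{q_0=\dot q_0=0\}$. In Steps 2 and 3, consider a trapped solution with $q_0\not\equiv0$.

*Step 2: $\|\xi\|>1$ whenever $q_0\ne0$.* Otherwise $G(t_1)\ge0$ and $q_0(t_1)\ne0$ at some time $t_1$. By Proposition 1(iv), $G>0$ for all $t>t_1$, which means $q_0\ne0$ and $\|\xi\|<1$. The function

$$U=\frac{V-1}{q_0^2}=\|\xi\|^2+c\rho-1$$

is nonnegative, so $\rho>0$. Proposition 1(iii) and (8) give

$$\dot U=\frac{\dot V}{q_0^2}+2\rho U\le-\epsilon\|v\|^2-2c\rho^2+2\rho U=-\epsilon\|v\|^2-2\rho(1-\|\xi\|^2)\le-\epsilon\|v\|^2 .$$

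Since $\|v\|\to1$, this contradicts $U\ge0$.

*Step 3: the solution enters a region where $\rho>c/2$.* By (6), there are $\ell>d/c$, $\rho_0>c/2$ and $\delta>0$ with $\ell^2+\rho_0^2+\delta^2=1$. By (9),

$$|q_0|<\delta,\quad\|L\|<\ell,\quad\|\xi\|>1\quad\Longrightarrow\quad|\rho|>\rho_0. \tag{11}$$

By Proposition 1(v), there is an integer $T$ such that $|q_0|<\delta$ and $\|L\|<\ell$ for $t\ge T$. At such times, $|\rho|>\rho_0$ whenever $q_0\neq0$.

Suppose that $\rho<0$ at one of these times. Then $\rho$ stays below $-\rho_0$ as long as $q_0\ne0$. By (8), $|q_0|$ increases forever, which is impossible. Hence $q_0^2$ is nonincreasing on $[T,\infty)$. It has no zero there, since $q_0$ would then vanish on a half-line, and so identically by (7).

Choose the lift with $q_0>0$. For $t\geq T$, the solution lies in the open set

$$\mathcal D=\{0<q_0<\delta,\ \|L\|<\ell,\ \|\xi\|>1,\ \rho>0\},$$

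on which $\rho>\rho_0$ by (11).

By (9), $\dot\rho\ge\rho^2-2\rho-2\ge\rho^2/9$ when $\rho\ge3$. Since $\rho$ stays finite, we must have $\rho<3$ on $[T,\infty)$. Using (9) again,

$$\|\xi\|\le M:=\sqrt{10/(1-\delta^2)} .$$

*Step 4: these solutions form a null set.* Let $Z_T$ be the Borel set of states at time $T$ whose solutions stay in $\mathcal D\cap\{\|\xi\|\le M\}$ for all $t\ge T$. We claim that each ray $\{(v,\sigma\xi):\sigma>0\}$ meets $Z_T$ at most once.

Suppose that $(v^0,\xi^0)$ and $(v^0,\sigma_1\xi^0)$ belong to $Z_T$, with $\sigma_1>1$. The segment between them lies in $\mathcal D$. Consider the solutions that start at time $T$ from $(v^0,\sigma\xi^0)$, for $\sigma\in[1,\sigma_1]$. Let $[T,T^*)$ be the maximal interval on which all of them lie in $\mathcal D$. Put

$$(\eta,\zeta)=\partial_\sigma(v,\xi),\qquad\tau=\sqrt{\|\xi\|^2-1}.$$

Initially,

$$N(T,\sigma)=-\frac{\|\xi^0\|^2}{\sigma^2\|\xi^0\|^2-1}<0 .$$

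The last term of (10) is $-(\partial_\sigma\tau)^2$. Proposition 2(ii) therefore gives, on $[T,T^*)$,

$$(\partial_\sigma\tau)^2\ge-N(t,\sigma)\ge|N(T,\sigma)|\,e^{(2\rho_0-c)(t-T)}. \tag{12}$$

So $\partial_\sigma\tau$ keeps its initial positive sign. At each time, $\|\xi\|$ thus lies between its values on the two end solutions.

Suppose that $T^*<\infty$. On $[T,T^*)$, uniformly in $\sigma$, the following hold:

- $\|\xi\|$ stays in a compact subinterval of $(1,M]$, by comparison with the end solutions.
- $\rho_0\le\rho\le M$, and hence $q_0(T)e^{-M(T^*-T)}\le q_0\le q_0(T)<\delta$.
- $\|L\|\le\max\{d/c,\ \sigma_1\|v^0\times\xi^0\|\}<\ell$, by Proposition 1(v).

All the solutions then stay in one compact subset of $\mathcal D$, which contradicts the maximality of $T^*$. Hence $T^*=\infty$. Integrating (12) over $\sigma$ now gives

$$M\ge\tau(t,\sigma_1)-\tau(t,1)\ge e^{(\rho_0-c/2)(t-T)}\int_1^{\sigma_1}\sqrt{|N(T,\sigma)|}\,d\sigma\longrightarrow\infty .$$

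This contradiction proves the claim.

By Fubini's theorem in polar coordinates, $Z_T$ is null. The flow maps are diffeomorphisms and $T$ ranges over the integers, so the trapped initial states form a null set. This proves (i).

*Step 5: the uniform rotation.* Return to the original $a,b,m,d$, and let $c\le c_*$ and $\nu^2=\sqrt{ab}$. Write $v=(e^{\mathrm i\nu t}z,v_3)$. By (2), the system (7) becomes autonomous:

$$\begin{gathered}\ddot z+(c+2\mathrm i\nu)\dot z+(m-\nu^2+\mathrm ic\nu)z-d\bar z=\lambda z,\\ \ddot q_0+c\dot q_0=\lambda q_0,\qquad\ddot v_3+c\dot v_3+(b-a)v_3=\lambda v_3.\end{gathered} \tag{13}$$

We have $m-\nu^2>0$ and

$$(m-\nu^2)^2+c^2\nu^2-d^2=\nu^2(c^2-c_*^2)\le0. \tag{14}$$

Thus $c\nu<d$, and there is $\phi\in(0,\pi/4)$ with $d\sin2\phi=c\nu$. Put

$$\lambda_*=m-\nu^2-d\cos2\phi .$$

By (14), $\lambda_*\le0$, with equality exactly when $c=c_*$.

Consider the constant state $z=re^{-\mathrm i\phi}$, $v_3=0$, $q_0=\sqrt{1-r^2}$. There $\lambda=r^2\lambda_*$, and the left side of the first equation of (13) equals $\lambda_*z$. If $c=c_*$, this state is an equilibrium for every $r\in[0,1]$, which proves (ii).

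If $c<c_*$, it is an equilibrium for $r=1$. This gives a periodic solution of (5) with error angle $\pi$. Near it, write $z=(1-q_0^2-v_3^2)^{1/2}e^{-\mathrm i(\phi+\psi)}$. Divide the first equation of (13) by $z$ and take its imaginary part. The linearization of (13) is then

$$\ddot\psi+c\dot\psi+(2d\cos2\phi)\,\psi=0,\qquad\ddot q_0+c\dot q_0-\lambda_*q_0=0,\qquad\ddot v_3+c\dot v_3+(b-a-\lambda_*)v_3=0. \tag{15}$$

All three stiffnesses are positive, so the periodic solution is exponentially stable.

At the zero error, (7) linearizes to $\ddot v+c\dot v+Hv=0$. By (14) and Lemma 2 of the Appendix, with $j=1$ and $B=0$, the linearization in the rotating frame has a positive eigenvalue. Lemma 1 completes the proof of (iii). ∎

### B. Local Threshold for the Original Controller

Under (3), the commanded rate enters the error dynamics through gyroscopic terms. For $j>0$ and $B\ge0$, let $h(\nu)=j\nu^2+2jB\nu$ and

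$$k_*=\max_{\nu>0,\ a\le h(\nu)\le b}\frac{\sqrt{(b-h(\nu))(h(\nu)-a)}}{\nu}. \tag{16}$$

**Proposition 4.** *Consider one link under (3).*

*(i) If $k_\Omega>k_*$, the zero error is exponentially stable for every inertia $J\le jI$, every desired attitude with $\|\Omega^d\|\le B$, and every admissible motion.*

*(ii) If $k_\Omega\le k_*$, it is not exponentially stable for $J=jI$, a constant commanded spin of rate $B$, and a suitable uniform rotation. If $k_\Omega<k_*$, it is unstable in this example, and the states that converge to it have measure zero.*

*Proof.* Let $\nu$ attain (16), and put $\kappa=(m-h(\nu))/k_*$. The function $\mu\mapsto k_*^2\mu^2+(m-h(\mu))^2$ on $(0,\infty)$ attains its minimum $d^2$ at $\nu$. Its value and its derivative there give

$$d^2=k_*^2(\nu^2+\kappa^2),\qquad k_*\nu=2\kappa j(\nu+B). \tag{17}$$

In particular, $\kappa>0$ and $\kappa^2j\le\kappa k_*/2<m$.

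(i) Write $R=R^d\exp\hat\theta$. Up to quadratic terms that are uniform in $t$,

$$\dot\theta=e_\Omega-\Omega^d\times\theta,\qquad J\dot e_\Omega=(J\Omega^d)\times e_\Omega-k_\Omega e_\Omega-R^{dT}HR^d\theta .$$

Consider

$$W=\tfrac12e_\Omega^TJe_\Omega+\kappa\,\theta^TJe_\Omega+\tfrac12\big(m+\kappa(k_\Omega-k_*)\big)\|\theta\|^2 .$$

It is positive definite because $\kappa^2j<m$. Along the linear system, $\dot W\le F$, where

$$F=-(k_\Omega-\kappa j)\|e_\Omega\|^2-\kappa m\|\theta\|^2-\kappa k_*\,\theta\cdot e_\Omega+2\kappa jB\|\theta\|\|e_\Omega\|+d\|\theta\|\|e_\Omega+\kappa\theta\| .$$

Bound the last two terms by using

$$2\|\theta\|\|e_\Omega\|\le\nu\|\theta\|^2+\frac{\|e_\Omega\|^2}\nu,\qquad d\|\theta\|\|e_\Omega+\kappa\theta\|\le\frac{d^2}{2k_*}\|\theta\|^2+\frac{k_*}2\|e_\Omega+\kappa\theta\|^2 .$$

The terms in $\theta\cdot e_\Omega$ cancel. By (17), the coefficient of $\|\theta\|^2$ is $\kappa(h(\nu)-m+\kappa k_*)=0$, and that of $\|e_\Omega\|^2$ is $k_*-k_\Omega$. So $F<0$ if $e_\Omega\ne0$.

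If $e_\Omega=0$, then $F=-\kappa a\|\theta\|^2$. Being continuous and homogeneous of degree two, $F$ is at most a negative multiple of $\|\theta\|^2+\|e_\Omega\|^2$. The nonlinear terms add only a cubic remainder to $\dot W$, which proves (i).

(ii) Take $J=jI$, $R^d=\exp(-Bt\hat e_3)$, and the uniform rotation at rate $\nu$. From (1) and (3),

$$\dot E=\hat\omega E,\qquad j\dot\omega=-k_\Omega\omega-\sum_lk_l\,s_l\times Es_l-2jB\,(Ee_3)\times\omega .$$

This system is autonomous in the rotating frame. Its linearization is (19) below with $k=k_\Omega$, and $(m-h(\nu))^2+k_\Omega^2\nu^2\le d^2$. Lemma 2 gives a nonnegative eigenvalue, which excludes exponential stability. The eigenvalue is positive if $k_\Omega<k_*$, and then Lemma 1 applies. ∎

Apply (ii) to a follower whose leader rests at its desired attitude, with zero position errors. This is a counterexample to [5, Propositions 3 and 4], already for $B=0$. The proof in [5] takes a constant $c_r$ sufficiently small, but its matrix $M_{21}$ can be positive definite only if $c_r$ exceeds a constant $\Gamma_{21}$ produced by the moving LOS.

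The size of $k_*$ can be read from $1/\nu=(jB+\sqrt{j^2B^2+jh})/h$. On $[a,b]$, the maxima of $(b-h)(h-a)/h$ and $(b-h)(h-a)/h^2$ are $c_*^2$ and $(b-a)^2/(4ab)$. Hence

$$\max\Big\{\sqrt j\,c_*,\ \frac{jB(b-a)}{\sqrt{ab}}\Big\}\le k_*\le\sqrt j\,c_*+\frac{jB(b-a)}{\sqrt{ab}}. \tag{18}$$

So no fixed gains make (3) stable for all commanded rates and all admissible motions, even for a spherical spacecraft. For (3) with nonspherical inertia or a moving desired attitude, we make no almost global claim.

### C. Threshold for Multiple Spacecraft

**Proposition 5.** *Consider a serial chain of $n$ spacecraft under (4), with any inertias and any smooth commands. Let $a_i,b_i,c_i$ be the constants of link $i$. The zero equilibrium of the attitude errors is almost globally asymptotically stable for every admissible motion of the spacecraft and the objects if and only if*

$$c_i>\sqrt{b_i}-\sqrt{a_i}\qquad\text{for all }i .$$

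*In that case it is also exponentially stable. If one inequality is strictly reversed, there is a rigid rotation for which almost no initial state converges.*

*Proof.* At each time, the map $(R_i,\Omega_i)_{i\le n}\mapsto(E_i,\omega_i)_{i\le n}$ is a diffeomorphism. Its inverse is computed along the chain from $R_i=E_iR_i^d$ and $\Omega_i=\Omega_i^d+R_i^T\omega_i$. In the new variables, the closed loop is a product of $n$ systems of the form (5). Sufficiency follows from Proposition 3(i).

For necessity and the last statement, let link $i$ violate the inequality. Turn the whole configuration rigidly so that this link undergoes the uniform rotation at rate $(a_ib_i)^{1/4}$, and apply Proposition 3(ii) or (iii). ∎

## V. Numerical Examples

The values below are computed from the preceding formulas.

### A. A Triangle Turning in Its Plane

Consider a follower under (3) with $J=I$, $\Omega^d=0$, $k_1=15$ and $k_2=1$. Then $a=1$, $b=16$ and $c_*=3$. The axis $e_3$ is normal to the triangle, so the critical motion is a rotation of the triangle in its own plane at rate $2$.

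For $k_\Omega=9/4$ and a triangle at rest, all three modes have damping ratios above $0.28$. When the triangle turns, almost no solution converges. The half-turn tumble is stable, with the stiffnesses $12$, $3/2$ and $33/2$ in (15). For any $k_\Omega>3$, almost every solution converges under every admissible motion.

In general, the condition $c>c_*$ says that the damping ratio $c/(2\sqrt b)$ of the stiffest axis exceeds $(1-\sqrt{a/b})/2$. Thus $1/2$ is the smallest ratio that works for all weights. Since $a\le b/2$, no weights permit a ratio of $(2-\sqrt2)/4\approx0.146$ or less.

### B. The Gains of Wu and Lee

The follower simulated in [5] has $a=25$, $b=50.1$, $k_\Omega=7$, and largest moment of inertia $j=3$. By (18), these gains give local exponential stability for every admissible motion if $B\le1.5$. For $B=3$, taking $\nu=1.5$ in (16) gives $k_*>7.9$, so they fail for $J=3I$. With the same weights, the law (4) is almost globally stable for every inertia, command and admissible motion once $c>2.08$.

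## Appendix

### A. Lemmas

**Lemma 1.** *Suppose that the linearization of a smooth, complete, autonomous vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium is unstable, and the states that converge to it have measure zero.*

This is standard. Instability follows from Lyapunov's indirect method [10]. By the center-stable manifold theorem [16, Theorem III.7], the converging states lie in countably many preimages, under the flow, of a submanifold of positive codimension.

**Lemma 2.** *For the uniform rotation at rate $\nu$, consider*

$$j\ddot v+k\dot v+2jB\,e_3\times\dot v+H(t)v=0. \tag{19}$$

*If $(m-j\nu^2-2jB\nu)^2+k^2\nu^2\le d^2$, then (19), written in the rotating frame, has a real eigenvalue $\sigma\ge0$. If the inequality is strict, then $\sigma>0$.*

*Proof.* Let $P(s)=js^2+(k+2\mathrm ijB)s+m$. By (2), for real $\sigma$ the planar function $e^{(\sigma+\mathrm i\nu)t}z$ solves (19) exactly when $P(\sigma+\mathrm i\nu)z=d\bar z$. A nonzero $z$ exists if and only if $|P(\sigma+\mathrm i\nu)|=d$. The hypothesis says that $|P(\mathrm i\nu)|\le d$, and $|P(\sigma+\mathrm i\nu)|\to\infty$ as $\sigma\to\infty$. The intermediate value theorem gives both claims. ∎

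### B. Proof of Proposition 1

For a unit vector $s$,

$$s\times Es=2q_0(I-ss^T)v+2(s\cdot v)\,s\times v .$$

Hence $\sum_lk_l\,s_l\times Es_l=2f$, where $f=q_0Hv+v\times Hv$. In quaternion products, $\dot q=\frac12\omega q$, so (5) gives

$$\ddot q=-c\dot q-fq-\|\dot q\|^2q .$$

Moreover,

$$fq=(-v\cdot f,\ q_0f+f\times v)=(0,Hv)-(v^THv)\,q .$$

This shows (i).

Since $v\cdot\dot v=-q_0\dot q_0$, we have $v\cdot w=-\dot q_0$. Substituting (7) into $\dot w=q_0\ddot v-\ddot q_0v$ and $\dot L=v\times\ddot v$ gives the rest of (ii).

For (iii), note that $\dot x=w+2\dot q_0v$ and $\frac{d}{dt}\|v\|^2=2x\cdot w$. Thus

$$\frac d{dt}(x\cdot w)=\|w\|^2-2\dot q_0^2-c\,x\cdot w-x^THx .$$

With $\tilde w=w+cx/2$, it follows that

$$\dot V=-c\|\tilde w\|^2-c\Big(1-\frac{c^2}4\Big)\|x\|^2-2\tilde w^T\Delta x-2c\dot q_0^2 .$$

By (6), $d^2<c^2(1-c^2/4)$. So the first three terms form a uniformly negative definite quadratic form in $(w,x)$, which shows (iii).

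Next, since $\|x\|\le|q_0|$,

$$\dot G=2c\|w\|^2+2w^T\Delta x\ge c\|w\|^2-\frac{d^2}cq_0^2 ,$$

which is (iv). Finally, $\|v\times Hv\|=\|v\times\Delta v\|\le d$, and (v) follows from (ii) by variation of constants.

### C. Proof of Proposition 2

By Proposition 1(ii), $\dot q_0=-\rho q_0$. Hence $\xi=\dot v+\rho v$ and $\dot\xi=\dot w/q_0+\rho\xi$. This gives (8), and (9) follows. Since $\dot v=(I-vv^T)\xi$ and $\|v\|<1$, the pair $(v,\xi)$ is a coordinate system on $\{q_0>0\}$. This shows (i).

With $\gamma=\xi\cdot\eta+v\cdot\zeta$, the variational equation is

$$\dot\eta=\zeta-\rho\eta-\gamma v,\qquad\dot\zeta=(\rho-c)\zeta+\gamma\xi-H\eta .$$

Define

$$p=(I-vv^T)^{-1}\eta,\qquad y=(I-\xi\xi^T)^{-1}\zeta,\qquad\alpha=v\cdot p,\qquad\beta=\xi\cdot y ,$$

so that $p=\eta+\alpha v$ and $y=\zeta+\beta\xi$. Then $N=g_1+g_2$, where

$$g_1=p\cdot\eta=\|\eta\|^2+\frac{(v\cdot\eta)^2}{q_0^2}\ge0,\qquad g_2=y\cdot\zeta=\|y\|^2-\beta^2 .$$

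Using $p\cdot\dot v=\eta\cdot\xi$, we obtain

$$\tfrac12\dot g_1=p\cdot\dot\eta+\alpha\,p\cdot\dot v=p\cdot\zeta-\rho g_1-\alpha\gamma+\alpha\,\eta\cdot\xi=\eta\cdot\zeta-\rho g_1. \tag{20}$$

Similarly,

$$\tfrac12\dot g_2=y\cdot\dot\zeta+\beta\,y\cdot\dot\xi=(\rho-c)\|y\|^2+\beta\gamma-y^TH(\eta+\beta v).$$

Since $y\cdot(\eta+\beta v)=\eta\cdot\zeta+\beta\gamma+\rho\beta^2$ and $H=I+\Delta$, this becomes

$$\tfrac12\dot g_2=-\eta\cdot\zeta+\rho g_2-c\|y\|^2-y^T\Delta(\eta+\beta v). \tag{21}$$

To bound the last term, observe that

$$g_1+\beta^2-\|\eta+\beta v\|^2=\Big(\frac{v\cdot\eta}{q_0}-\beta q_0\Big)^2\ge0 .$$

As $\|\Delta\|\le c$, it follows that

$$-c\|y\|^2-y^T\Delta(\eta+\beta v)\le-c\|y\|^2+\frac c2\big(\|y\|^2+g_1+\beta^2\big)=\frac c2(g_1-g_2).$$

Adding (20) and (21) gives

$$\dot N\le(2\rho-c)(g_2-g_1)=(2\rho-c)(N-2g_1).$$

This is at most $(2\rho-c)N$ when $\rho\ge c/2$, which shows (ii).

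## References

[1] T. Lee, "Relative attitude control of two spacecraft on SO(3) using line-of-sight observations," *Proc. American Control Conference*, 2012.

[2] T.-H. Wu and T. Lee, "Vision-based relative attitude formation tracking," arXiv:1209.2932, 2012.

[3] A. Tayebi, A. Roberts, and A. Benallegue, "Inertial measurements based velocity-free attitude stabilization," arXiv:1203.1526, 2012.

[4] E. Espíndola and Y. Tang, "Attitude tracking for rigid bodies using vector and biased gyro measurements," arXiv:2208.02437, 2022.

[5] T.-H. Wu and T. Lee, "Spacecraft position and attitude formation control using line-of-sight observations," arXiv:1403.5339, 2014.

[6] R. R. Warier, A. Sinha, and S. Sukumar, "Line-of-sight based spacecraft attitude and position tracking control," *European Journal of Control*, 2016.

[7] J. Trumpf, R. Mahony, T. Hamel, and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Automatic Control*, vol. 57, no. 11, 2012.

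[8] H. Grip, T. Fossen, T. Johansen, and A. Saberi, "Attitude estimation using biased gyro and vector measurements with time-varying reference vectors," *IEEE Trans. Automatic Control*, vol. 57, no. 5, 2012.

[9] K. Gamagedara, T. Lee, and D. E. Chang, "Attitude observer on SO(3) with time-varying reference directions," arXiv:1903.03826, 2019.

[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[11] P. Monmarché, "Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalised Langevin diffusions," arXiv:2009.10828, 2020.

[12] D. M. Smith, "The motion of a rotor carried by a flexible shaft in flexible bearings," *Proc. Royal Society A*, vol. 142, 1933.

[13] H. R. Dullin and H. Hanßmann, "The degenerate C. Neumann system I: symmetry reduction and convexity," arXiv:1205.1834, 2012.

[14] J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations*, vol. 38, 1980.

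[15] M. Wojtkowski, "Invariant families of cones and Lyapunov exponents," *Ergodic Theory and Dynamical Systems*, vol. 5, 1985.

[16] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
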